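\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Optimally Tight Sparse Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A unit norm tight frame of $N\ge 2n$ vectors in $\RR^n$ has at least $N+2(n-\gcd(n,N))$ non-zero entries, and the Spectral Tetris algorithm attains this number. We ask how close to tight a unit norm frame can be when fewer entries are available, and we answer this for all $N\ge 2n$ and every smaller budget. One frame turns out to be best in many respects at once. Among all unit norm frames within the budget, it has the largest lower frame bound, the smallest upper frame bound, the smallest mean-squared error and the smallest frame potential. More generally, it minimizes $\tr f(S)$, where $S$ is the frame operator, for every operator convex function $f$ on $(0,\infty)$. This frame is a direct sum of Spectral Tetris frames, and its eigenvalues are two neighboring Farey fractions and possibly their mediant. As a consequence, we obtain the exact sparsity needed to meet prescribed frame bounds. Finally, we show that the optimality does not extend to all convex functions.
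\end{abstract}

\section{Introduction}

Unit norm tight frames give redundant signal representations which are perfectly conditioned and, among unit norm frames, least sensitive to white noise \cite{GKK01}. The cost of storing a frame and of computing its coefficients is governed by a different quantity, the number of non-zero entries of its vectors. Casazza, Heinecke, Krahmer and Kutyniok \cite{CHKK11} determined the price of tightness in these terms. A unit norm tight frame of $N\ge 2n$ vectors in $\RR^n$ needs $N+2(n-\gcd(n,N))$ non-zero entries, and the {\em Spectral Tetris} algorithm of \cite{CFMWZ11} uses exactly that many. They also treated frames with a prescribed diagonal frame operator.

In this paper we reverse the roles of constraint and objective. We fix the number of non-zero entries, at a level too low for tightness, and ask for the unit norm frame which comes closest to being tight.

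Two lines of research border on this question. Work on sparse frames and matrices, such as \cite{CCHKP11,CFHWZ12,CHKWZ13,CHKK11,CS99}, deals with synthesis matrices whose rows are exactly orthogonal. Work on optimal frames, such as \cite{BF03,MR10}, minimizes the frame potential and other convex functionals of the frame operator, with no constraint on the supports. To our knowledge, the present question has not been considered. It does not reduce to a search over the spectra in \cite{CHKK11}, since giving up the orthogonality of the rows really does allow sparser frames with the same spectrum (Example~\ref{exa:rows}).

\subsection{Main Contribution}

Let $N\ge 2n$ and $0\le k<n-\gcd(n,N)$. We construct a unit norm frame with $N+2k$ non-zero entries and compare it with all unit norm frames of the same size having at most $N+2k+1$ non-zero entries. Theorem~\ref{theo:main} shows that none of them has a better lower frame bound, a better upper frame bound, or a smaller value of any operator convex potential. The optimal frame bounds are fractions $\frac ab<\frac cd$ with $bc-ad=1$, which are read off from the Euclidean algorithm for $n$ and $N$. For a budget of $N+2k$ entries and a strictly convex potential of this kind, we also show that all minimizers have the same block structure and spectrum.

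The main tool is Theorem~\ref{theo:split}, which compares an arbitrary sparse frame with a block diagonal one. Its proof combines a new structural property of synthesis matrices with the real-rootedness theorem of Marcus, Spielman and Srivastava \cite{MSS15}. The rounding step adapts an argument that Lau, Wang and Zhou \cite{LWZ24} used for experimental design.

\subsection{Impact on Applications}

Our results apply whenever a frame has to be good enough and need not be exactly tight. We give two illustrations, both for $N\ge 2n$.

{\em Reconstruction with limited resources.} Under white noise, the error of linear reconstruction with the canonical dual is proportional to $\tr S^{-1}$. The convergence rate of the iterative frame algorithm depends on the ratio of the frame bounds. Under a sparsity budget one might expect to have to choose between these goals, but Theorem~\ref{theo:main} shows that the same frame is best for both.

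{\em Design to a specification.} A specification often prescribes an interval for the spectrum, or a minimal sensitivity in each coordinate direction. Corollaries~\ref{cor:bounds} and~\ref{cor:floor} give the exact number of non-zero entries required, in the second case for sensitivities of at least $2$.

\subsection{Outline}

Section~\ref{sec:construction} fixes notation and presents the construction. Section~\ref{sec:tightness} introduces the measures of tightness and the notion of optimality. Section~\ref{sec:optimality} develops the structural property and the comparison theorem, and then proves the main result and its corollaries. Section~\ref{sec:conclusions} lists some open problems.

\section{Frame Construction}
\label{sec:construction}

\subsection{Frames}

A {\em unit norm frame} is a spanning sequence of unit vectors $\varphi_1,\ldots,\varphi_N$ in $\RR^n$. We identify it with its $n\times N$ {\em synthesis matrix} $\Phi=[\varphi_1|\cdots|\varphi_N]$. The {\em frame operator} $S_\Phi=\Phi\Phi^*$ has trace $N$. Its smallest and largest eigenvalues $A_\Phi$ and $B_\Phi$ are the {\em frame bounds}, and $\Phi$ is {\em tight} if they agree. A {\em direct sum} of frames is the frame whose synthesis matrix is block diagonal with the given blocks.

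We count non-zero entries in the standard basis $e_1,\ldots,e_n$. Any other orthonormal basis leads to the same results, since a change of basis preserves norms and spectra. For a square matrix $M$ and an index set $R$, we write $M_R$ for the principal submatrix on $R$. Throughout, $g=\gcd(n,N)$.

\subsection{Spectral Tetris}

Spectral Tetris fills a synthesis matrix row by row with standard unit vectors and with blocks
\[
\begin{bmatrix}\sqrt{t}&\sqrt{t}\\ \sqrt{1-t}&-\sqrt{1-t}\end{bmatrix},
\]
placing at most one such block between each two consecutive rows. We need only the following property of its output.

\begin{proposition}[\cite{CCHKP11,CFMWZ11,CHKK11}]\label{prop:ST}
Let $\lambda_1,\ldots,\lambda_n\ge 2$ have sum $N\in\mathbb N$. Spectral Tetris yields a unit norm frame of $N$ vectors with frame operator $\operatorname{diag}(\lambda_1,\ldots,\lambda_n)$ and at most $N+2(n-1)$ non-zero entries. If all $\lambda_i$ are equal, the number of non-zero entries is exactly $N+2(n-g)$.
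\end{proposition}

We denote the tight frame in this proposition by $T(n,N)$.

\subsection{The Farey Tetris Algorithm}

A direct sum of $m$ frames $T(n_i,N_i)$ with $\gcd(n_i,N_i)=1$ has $N+2(n-m)$ non-zero entries, where $n=\sum n_i$ and $N=\sum N_i$. Each additional summand thus saves two entries. The algorithm in Figure~\ref{fig:FT}, which we call {\em Farey Tetris}, chooses $m$ summands whose redundancies $N_i/n_i$ lie close together.

\begin{figure}[ht]
\centering
\framebox{\begin{minipage}{5in}
\medskip
{\sc FT: Farey Tetris}

\medskip
{\bf Parameters:} Integers $n$, $N\ge 2n$ and $0\le k<n-g$. Put $m:=n-k$.

\medskip
{\bf Algorithm:} At every stage, $P:=cn-dN$ and $Q:=bN-an$.
\begin{itemize}
\item[1)] Set $a:=\lfloor N/n\rfloor$, $c:=a+1$, $b:=1$, $d:=1$.
\item[2)] While $\max\{P,Q\}\ge m$ do
\item[3)] \qquad if $P>Q$ then $(c,d):=(a+c,b+d)$, else $(a,b):=(a+c,b+d)$.
\item[4)] Set $x:=m-Q$, $y:=m-P$, $w:=P+Q-m$.
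\end{itemize}

{\bf Output:} The direct sum FT$(n,N,k)$ of $x$ copies of $T(b,a)$, $w$ copies of $T(b+d,a+c)$, and $y$ copies of $T(d,c)$.
\medskip
\end{minipage}}
\caption{The Farey Tetris algorithm.}
\label{fig:FT}
\end{figure}

\begin{proposition}\label{prop:FT}
The algorithm terminates with $bc-ad=1$ and
\begin{equation}\label{eq:PQ}
\max\{P,Q\}<m\le P+Q .
\end{equation}
Its output is a unit norm frame of $N$ vectors in $\RR^n$ with $N+2k$ non-zero entries and frame bounds $\frac ab$ and $\frac cd$. The only other possible eigenvalue of its frame operator is $\rho:=\frac{a+c}{b+d}$.
\end{proposition}

\begin{proof}
Since $g<n$, the quotient $N/n$ is not an integer. So initially $P,Q\ge1$, $P+Q=n\ge m$ and $\gcd(P,Q)=g$. Step 3) preserves $bc-ad=1$ and subtracts the smaller of $P,Q$ from the larger. It is never executed with $P=Q$, because then $P=Q=g<m$. Hence $P$ and $Q$ stay positive with greatest common divisor $g$. The new value of $P+Q$ is the old value of $\max\{P,Q\}$, so $P+Q$ decreases strictly and remains at least $m$. This proves termination and \eqref{eq:PQ}. In particular, $x,y\ge1$ and $w\ge0$.

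From $bc-ad=1$ we get $(n,N)=P\,(b,a)+Q\,(d,c)$. As $x+w=P$ and $y+w=Q$, the output has size $n\times N$. It has $x+w+y=m$ summands. Their redundancies $\frac ab<\rho<\frac cd$ are in lowest terms and at least $\lfloor N/n\rfloor\ge2$, so Proposition~\ref{prop:ST} gives $N+2(n-m)=N+2k$ non-zero entries.
\end{proof}

\begin{example}\label{exa:table}
Let $n=8$ and $N=21$, so that a tight frame needs $35$ non-zero entries. Farey Tetris produces the following spectra, with multiplicities in brackets.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|l|c}
k&\text{non-zero entries}&\text{eigenvalues}&B/A\\ \hline
0&21&2\,[3],\ 3\,[5]&3/2\\
1&23&2\,[2],\ \frac52\,[2],\ 3\,[4]&3/2\\
2&25&2\,[1],\ \frac52\,[4],\ 3\,[3]&3/2\\
3&27&\frac52\,[6],\ 3\,[2]&6/5\\
4&29&\frac52\,[4],\ \frac83\,[3],\ 3\,[1]&6/5\\
5&31&\frac52\,[2],\ \frac83\,[6]&16/15\\
6&33&\frac{13}5\,[5],\ \frac83\,[3]&40/39
\end{array}
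\]
\end{example}

\section{Tightness under a Sparsity Budget}
\label{sec:tightness}

\subsection{Tightness Measures}

Besides the frame bounds, the customary measures of tightness are potentials $\tr f(S_\Phi)$ with $f$ convex \cite{MR10}. The frame potential of \cite{BF03} corresponds to $f(t)=t^2$, the mean-squared error to $1/t$, the determinant criterion to $-\log t$, and the negative entropy to $t\log t$.

All four functions are {\em operator convex} on $(0,\infty)$. This means that $f(\frac{X+Y}2)\preceq\frac{f(X)+f(Y)}2$ for all self-adjoint matrices $X,Y$ with spectra in the interval, where $f$ is continuous. We will use the classical fact \cite[Theorem V.4.6]{Bha97} that an operator convex function on $(-1,1)$ has the form
\begin{equation}\label{eq:kraus}
f(t)=f(0)+f'(0)\,t+\int_{[-1,1]}\frac{t^2}{1-\xi t}\,d\omega(\xi)
\end{equation}
with a finite non-negative measure $\omega$.

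\subsection{Notion of Optimality}

\begin{definition}
A frame $\Psi$ in a class $\cF$ is {\em optimally tight in $\cF$} if, for every $\Phi\in\cF$,
\begin{itemize}
\item[(T1)] $A_\Phi\le A_\Psi$ and $B_\Psi\le B_\Phi$, and
\item[(T2)] $\tr f(S_\Psi)\le\tr f(S_\Phi)$ whenever $f$ is operator convex on an open interval containing $[A_\Phi,B_\Phi]$.
\end{itemize}
\end{definition}

A class need not contain such a frame, since one frame has to solve many different optimization problems. We consider the class
\[
\cF_k(n,N)=\{\text{unit norm frames of $N$ vectors in $\RR^n$ with at most $N+2k+1$ non-zero entries}\}.
\]
Its members may have non-orthogonal rows, and the next example shows that this matters.

\begin{example}\label{exa:rows}
The frame $e_1,e_1,e_1,e_2,e_2,\frac{1}{\sqrt2}(e_1+e_2)$ in $\RR^2$ has $7$ non-zero entries and eigenvalues $3\pm\frac1{\sqrt2}$. By \cite{CHKK11}, a unit norm frame with these eigenvalues and orthogonal rows needs $8$.

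In the arXiv version of \cite{CHKK11}, the lower bound of Theorem 4.4 is stated for all frames with given eigenvalues and all orthonormal bases. Its proof uses the orthogonality of the rows, and this example shows that the hypothesis is needed. The result for tight frames is unaffected.
\end{example}

\section{An Optimality Result for Sparse Frames}
\label{sec:optimality}

We will show that a frame with few non-zero entries performs no better than a direct sum of many tight frames, and then optimize over such direct sums.

\subsection{A Structural Property of Synthesis Matrices}

The {\em support graph} of $\Phi$ is the bipartite graph which joins row $i$ to column $j$ if $\varphi_j(i)\neq0$. We call $\Phi$ {\em connected} if this graph is connected. After permuting rows and columns, every unit norm frame is a direct sum of connected ones. A connected frame has no block structure, but if it is sparse, it has the following substitute.

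\begin{definition}
Let $H,U_1,\ldots,U_\ell$, with $\ell\ge0$, be a partition of the rows of $\Phi$ into non-empty sets. Let $F$ be the bipartite graph on $U_1,\ldots,U_\ell$ and all columns which joins $U_\alpha$ to $j$ if the support of $\varphi_j$ meets $U_\alpha$. The partition is a {\em hub decomposition of order $\ell+1$} if
\begin{itemize}
\item[(H1)] $F$ is a forest, and
\item[(H2)] the supports of two distinct columns in the same component of $F$ have no common element in $H$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:hub}
A connected unit norm frame of $N$ vectors in $\RR^n$ with $N+E$ non-zero entries has a hub decomposition whose order is at least $n-\frac E2$, and is strictly larger than $n-\frac E2$ unless it equals $1$.
\end{proposition}

\begin{proof}
Given a partition of the rows into classes, let $\Gamma$ be the graph joining each column to the classes met by its support. We start with singletons, so that $\Gamma$ has $N+E$ edges. As long as two classes are adjacent to the same two columns, we merge them. Each merger removes at least two edges. We end with $\nu$ classes and a connected graph $\Gamma$ which has no $4$-cycle and at most $N+E-2(n-\nu)$ edges. A spanning tree of $\Gamma$ has $N+\nu-1$ edges, so the number $\beta$ of edges outside it satisfies
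\begin{equation}\label{eq:beta}
\nu-\beta\ge 2n-E-1 .
\end{equation}
If $\nu=1$, this gives $1\ge n-\frac E2$, and we let $H$ consist of all rows.

Now let $\nu\ge2$. Choose a depth-first search tree of $\Gamma$ rooted at a class. In such a tree, every edge of $\Gamma$ joins a vertex to one of its ancestors. Classes have even depth, and every column has a class as its parent.

We mark classes as follows. If a class $W$ is incident with $p\ge1$ non-tree edges, leading to columns $j_1,\ldots,j_p$, we mark $W$ and the parents of $j_2,\ldots,j_p$. At most $\beta$ classes are marked in total. Divide the unmarked classes into two families according to whether their depth is $0$ or $2$ modulo $4$, and let $\cU=\{U_1,\ldots,U_\ell\}$ be a family of maximal size among the two. Let $H$ be the union of all classes outside $\cU$. It is non-empty, because there are classes of depth $0$ and of depth $2$. By \eqref{eq:beta},
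\[
\ell+1\ge\frac{\nu-\beta}{2}+1\ge n-\frac E2+\frac12 .
\]

Unmarked classes are incident with tree edges only. Hence $F$ is a subgraph of the tree, which proves (H1).

Suppose (H2) fails. Then two columns $j\ne j'$ are joined by a path in $F$ and are both adjacent in $\Gamma$ to a class $W\notin\cU$. The depths of two consecutive classes on the path cannot differ by $2$, so both are children of the column between them. Since a class has only one parent, the path contains at most two classes. If it contains only one, then together with $W$ it forms a $4$-cycle, which is impossible.

So the path is $j,U,j_0,U',j'$, where $U$ and $U'$ are children of $j_0$. It follows that $U$ is the parent of $j$ and $U'$ is the parent of $j'$. In particular, $j$ and $j'$ have the same depth. The class $W$ is an ancestor or a descendant of each of them. If it were a descendant of one, then one of $j,j'$ would be an ancestor of the other, which is impossible. Hence $W$ is an ancestor of both, and it is the parent of neither. Thus $Wj$ and $Wj'$ are both non-tree edges, so $U$ or $U'$ has been marked. This is a contradiction.
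\end{proof}

\subsection{Comparison with Block Diagonal Frames}

Let $v_1,\ldots,v_N$ be independent random vectors, each taking finitely many values. Marcus, Spielman and Srivastava \cite[Theorem 4.1 and Corollary 4.4]{MSS15} proved that the polynomial $\EE\det(sI-\sum_jv_jv_j^*)$ has only real roots and depends only on the matrices $\EE\, v_jv_j^*$. The same then holds for
\begin{equation}\label{eq:X}
p(s)=\EE\det(sI+X),\qquad X=D+\varepsilon\sum_{j=1}^Nv_jv_j^*,
\end{equation}
where $D$ is any fixed self-adjoint matrix and $\varepsilon\in\{-1,1\}$. Indeed, up to a fixed sign, $\det(sI+X)$ equals
\[
\det\Big((t-\varepsilon s)I-(tI+\varepsilon D)-\sum_jv_jv_j^*\Big),
\]
and for large $t$ the matrix $tI+\varepsilon D$ is a sum of deterministic terms $vv^*$.

The following lemma is a variant of the rounding step in \cite[Section 3.3]{LWZ24}. There all outcomes are positive semidefinite, whereas here they need not be.

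\begin{lemma}\label{lem:round}
If the polynomial $p$ in \eqref{eq:X} has no root in $[0,\infty)$, then some outcome of $X$ is positive definite and satisfies $\tr X^{-1}\le p'(0)/p(0)$.
\end{lemma}

\begin{proof}
Put $\gamma=p'(0)/p(0)>0$. Call a monic polynomial $q$ {\em good} if its roots are real and negative and $q'(0)\le\gamma q(0)$. If the roots are $-s_1,-s_2,\ldots$, this inequality says $\sum_i1/s_i\le\gamma$. So all roots of a good polynomial are at most $-1/\gamma$.

The polynomial $p$ is good. It is a convex combination of the polynomials obtained by fixing the value of $v_1$, so one of these, say $\tilde p$, satisfies $\tilde p'(0)\le\gamma\tilde p(0)$. For $0\le t\le1$, the polynomial $q_t=(1-t)p+t\tilde p$ arises from \eqref{eq:X} by changing the distribution of $v_1$. Hence it has only real roots. It also satisfies $q_t'(0)\le\gamma q_t(0)$.

The largest root of $q_t$ is continuous in $t$, is negative for $t=0$, and is at most $-1/\gamma$ whenever it is negative. It therefore stays negative, and $\tilde p=q_1$ is good. Fixing $v_2,\ldots,v_N$ in the same way, we reach an outcome for which $\det(sI+X)$ is good. This is the claim.
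\end{proof}

We can now state the comparison theorem. One should think of $N_i$ as the number of frame vectors given to a block with row set $R_i$.

\begin{theorem}\label{theo:split}
Let $\Phi$ be a unit norm frame of $N$ vectors in $\RR^n$ with $N+E$ non-zero entries. There is a partition $R_1,\ldots,R_r$ of the rows, with $r\ge n-\frac E2$, which has the following property. Whenever $Z$ is a real diagonal matrix and $\varepsilon\in\{-1,1\}$ is such that $M=\varepsilon(S_\Phi-Z)$ is positive definite, there are integers $N_1,\ldots,N_r\ge0$ with sum $N$ such that
\begin{equation}\label{eq:split}
\tau_i:=\varepsilon\,(N_i-\tr Z_{R_i})>0\quad\text{for all $i$},\qquad\text{and}\qquad\sum_{i=1}^r\frac{|R_i|^2}{\tau_i}\le\tr M^{-1}.
\end{equation}
Moreover, if $r=n-\frac E2$, then every frame vector is supported in one of the sets $R_i$.
\end{theorem}

\begin{proof}
We partition each connected summand of $\Phi$ by the hub decomposition of Proposition~\ref{prop:hub}. The quantities $n,N,E,r$ and $\tr M^{-1}$ are additive over the summands. So $r\ge n-\frac E2$, with equality only if each summand forms a single part. It remains to prove \eqref{eq:split} for a connected frame with hub decomposition $H,U_1,\ldots,U_\ell$.

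By the inequality between the arithmetic and harmonic means,
\begin{equation}\label{eq:amhm}
\tr Y^{-1}\ge q^2/\tr Y\qquad\text{for every positive definite $q\times q$ matrix $Y$}.
\end{equation}
This settles the case $\ell=0$, so let $\ell\ge1$. Put $U=U_1\cup\dots\cup U_\ell$ and $h=|H|$. Let $\phi_j$ and $\psi_j$ be the restrictions of $\varphi_j$ to $U$ and to $H$. Then
\[
M=\begin{bmatrix}M_U&K\\K^*&M_H\end{bmatrix},\qquad
M_U=\varepsilon\Big(\sum_j\phi_j\phi_j^*-Z_U\Big),\qquad K=\varepsilon\sum_j\phi_j\psi_j^* .
\]

\medskip
{\em Step 1: Reducing the hub to one coordinate.}
For $s\ge0$, let $G_s=(sI+M_U)^{-1}$ and $u(s)=\tr(K^*G_sK)$. The function $u$ is non-increasing, and
\[
u(s)=\sum_{j,j'}(\phi_j^*G_s\phi_{j'})(\psi_{j'}^*\psi_j).
\]
The matrix $M_U$, and hence $G_s$, is block diagonal with respect to the components of the forest $F$. So the first factor vanishes if $j$ and $j'$ lie in different components. By (H2), the second factor vanishes if $j\ne j'$ lie in the same component. Therefore
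\begin{equation}\label{eq:u}
u(s)=\sum_j\|\psi_j\|^2\,\phi_j^*G_s\phi_j .
\end{equation}

Let $\sigma_1\ge\dots\ge\sigma_h>0$ be the eigenvalues of the Schur complement $\Sigma=M_H-K^*G_0K$. The block inversion formula gives
\[
\tr M^{-1}=\tr G_0+\tr\Sigma^{-1}+\tr(\Sigma^{-1}K^*G_0^2K).
\]
The last term is at least $\tr(K^*G_0^2K)/\sigma_1=-u'(0)/\sigma_1$. Define the polynomial
\[
p(s)=\det(sI+M_U)\,\big(s+\sigma_1+u(0)-u(s)\big).
\]
It is positive on $[0,\infty)$, and $p'(0)/p(0)=\tr G_0+(1-u'(0))/\sigma_1$. Thus
\begin{equation}\label{eq:step1}
\frac{p'(0)}{p(0)}+\sum_{i=2}^h\frac1{\sigma_i}\le\tr M^{-1}.
\end{equation}

\medskip
{\em Step 2: Writing $p$ as an expected determinant.}
We work in $\RR^U\oplus\RR$ and let $e_0$ be the unit vector of the last coordinate. Let $\phi_{j\alpha}$ be the vector which agrees with $\varphi_j$ on $U_\alpha$ and vanishes elsewhere. Choose independent random unit vectors
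\[
v_j=\begin{cases}\phi_{j\alpha}/\|\phi_{j\alpha}\|&\text{with probability }\|\phi_{j\alpha}\|^2,\quad\alpha=1,\ldots,\ell,\\ e_0&\text{with probability }\|\psi_j\|^2.\end{cases}
\]
These probabilities add up to $\|\varphi_j\|^2=1$. Put $\sigma'=\sigma_2+\dots+\sigma_h$ and
\[
D=(-\varepsilon Z_U)\oplus(-\varepsilon\tr Z_H-\sigma'),\qquad X=D+\varepsilon\sum_jv_jv_j^* .
\]
We claim that $\EE\det(sI+X)=p(s)$.

To see this, we average over signs, in the manner of Godsil and Gutman \cite{GG81}. With independent uniform signs $\eta_{j\alpha}$, $0\le\alpha\le\ell$, let
\[
\tilde v_j=\sum_{\alpha=1}^\ell\eta_{j\alpha}\phi_{j\alpha}+\eta_{j0}\|\psi_j\|e_0 .
\]
Since $\EE\,\tilde v_j\tilde v_j^*=\EE\, v_jv_j^*$, we may replace $X$ by $\tilde X=D+\varepsilon\sum_j\tilde v_j\tilde v_j^*$.

Fix the signs $\eta_{j\alpha}$ with $\alpha\ge1$. As $F$ is a forest, there are signs $\theta_j$ and $\theta'_\alpha$ such that $\eta_{j\alpha}=\theta_j\theta'_\alpha$ on every edge of $F$. Let $\Theta$ be the diagonal matrix with entries $\theta'_\alpha$ on $U_\alpha$. The restriction of $\tilde v_j$ to $U$ is then $\theta_j\Theta\phi_j$. The last diagonal entry of $\tilde X$ is $\tr M_H-\sigma'$, which equals $\sigma_1+u(0)$ because $\tr\Sigma=\tr M_H-u(0)$. Hence
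\[
\tilde X=\begin{bmatrix}\Theta M_U\Theta&\Theta\zeta\\ \zeta^*\Theta&\sigma_1+u(0)\end{bmatrix},\qquad
\zeta=\varepsilon\sum_j\theta_j\eta_{j0}\|\psi_j\|\phi_j ,
\]
and for $s\ge0$,
\[
\det(sI+\tilde X)=\det(sI+M_U)\,\big(s+\sigma_1+u(0)-\zeta^*G_s\zeta\big).
\]
By \eqref{eq:u}, the average of $\zeta^*G_s\zeta$ over the signs $\eta_{j0}$ is $u(s)$. This proves the claim.

\medskip
{\em Step 3: Rounding.}
Lemma~\ref{lem:round} provides a positive definite outcome $X$ with $\tr X^{-1}\le p'(0)/p(0)$. In this outcome, let $N_\alpha$ be the number of vectors $v_j$ supported in $U_\alpha$, and let $N_0$ be the number equal to $e_0$. These integers have sum $N$.

The matrix $X$ is block diagonal. Its block on $U_\alpha$ has trace $\tau_\alpha=\varepsilon(N_\alpha-\tr Z_{U_\alpha})$, which is therefore positive. Its last entry is $\tau_0-\sigma'>0$, where $\tau_0=\varepsilon(N_0-\tr Z_H)$, so $\tau_0>0$ as well. Using \eqref{eq:step1} and then \eqref{eq:amhm}, we obtain
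\[
\tr M^{-1}\ge\sum_{\alpha=1}^\ell\tr (X_{U_\alpha})^{-1}+\Big(\frac1{\tau_0-\sigma'}+\sum_{i=2}^h\frac1{\sigma_i}\Big)
\ge\sum_{\alpha=1}^\ell\frac{|U_\alpha|^2}{\tau_\alpha}+\frac{h^2}{\tau_0}.
\]
This is \eqref{eq:split}.
\end{proof}

\subsection{Maximally Achievable Tightness of Direct Sums}

The integers $N_i$ in Theorem~\ref{theo:split} may depend on $Z$ and $\varepsilon$. This does no harm, because the block sizes of Farey Tetris are at least as good as every choice of them.

Fix $N\ge2n$ and $0\le k<n-g$. Let $\Psi=\mathrm{FT}(n,N,k)$, and let $a,b,c,d,P,Q,m,x,w,y,\rho$ be the final values in its construction. For a function $f$, put
\[
\kappa(f)=b\,f(\tfrac ab)+d\,f(\tfrac cd)-(b+d)f(\rho).
\]
This functional is linear and vanishes on affine functions. It is non-negative for convex $f$ and positive for strictly convex $f$.

\begin{lemma}\label{lem:farey}
Let $(n,N)=\sum_{i=1}^r(n_i,N_i)$ with integers $n_i\ge1$ and $N_i$, where $r\ge m$. Put $t_i=N_i/n_i$. Then $\min_it_i\le\frac ab$ and $\max_it_i\ge\frac cd$. If $f$ is convex on an interval containing all $t_i$, then
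\begin{equation}\label{eq:farey}
\sum_{i=1}^rn_if(t_i)\ge\tr f(S_\Psi)+(r-m)\,\kappa(f).
\end{equation}
If $f$ is strictly convex, $r=m$ and equality holds, then the pairs $(n_i,N_i)$ are the sizes of the summands of $\Psi$, with the same multiplicities.
\end{lemma}

\begin{proof}
The integers $P_i=cn_i-dN_i$ and $Q_i=bN_i-an_i$ have sums $P$ and $Q$. If all $t_i$ exceeded $\frac ab$, then all $Q_i\ge1$, so $Q\ge r\ge m$, contrary to \eqref{eq:PQ}. The same argument with the $P_i$ shows that $\max_i t_i\ge\frac cd$.

Adding an affine function to $f$ changes both sides of \eqref{eq:farey} by the same amount. So we may assume $f(\frac ab)=f(\frac cd)=0$. Writing $\kappa=\kappa(f)$, we then have $f(\rho)=-\kappa/(b+d)$ and $\tr f(S_\Psi)=-w\kappa$.

Since $b\rho-a=c-d\rho=1/(b+d)$, the affine function $L_1(t)=-\kappa(bt-a)$ agrees with $f$ at $\frac ab$ and $\rho$. Likewise, $L_2(t)=-\kappa(c-dt)$ agrees with $f$ at $\rho$ and $\frac cd$. By convexity, $f\ge L_1$ outside $(\frac ab,\rho)$ and $f\ge L_2$ outside $(\rho,\frac cd)$. We distinguish two cases.

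{\em Case 1:} $t_i\le\frac ab$ or $\rho\le t_i<\frac cd$. Then $P_i\ge1$ and $n_if(t_i)\ge n_iL_1(t_i)=-\kappa Q_i$.

{\em Case 2:} $\frac ab<t_i<\rho$ or $t_i\ge\frac cd$. Then $Q_i\ge1$ and $n_if(t_i)\ge n_iL_2(t_i)=-\kappa P_i$.

In both cases $n_if(t_i)\ge\kappa(1-P_i-Q_i)$. Summing over $i$ gives the lower bound $\kappa(r-P-Q)=-w\kappa+(r-m)\kappa$, which is \eqref{eq:farey}.

Let $f$ be strictly convex. Equality in Case 1 forces $P_i=1$ and $t_i\in\{\frac ab,\rho\}$, and equality in Case 2 forces $Q_i=1$ and $t_i=\frac cd$. So $(P_i,Q_i)$ is $(1,0)$, $(1,1)$ or $(0,1)$. Correspondingly, $(n_i,N_i)=P_i(b,a)+Q_i(d,c)$ is $(b,a)$, $(b+d,a+c)$ or $(d,c)$. The conditions $\sum P_i=P$, $\sum Q_i=Q$ and $r=m$ determine the three multiplicities to be $x$, $w$ and $y$.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{theo:main}
Let $N\ge2n$ and $0\le k<n-\gcd(n,N)$. Then $\Psi=\mathrm{FT}(n,N,k)$, which has $N+2k$ non-zero entries, is optimally tight in $\cF_k(n,N)$. That is, every unit norm frame $\Phi$ of $N$ vectors in $\RR^n$ with at most $N+2k+1$ non-zero entries satisfies
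\[
A_\Phi\le\frac ab,\qquad B_\Phi\ge\frac cd,
\]
and, for every $f$ which is operator convex on an open interval containing $[A_\Phi,B_\Phi]$,
\begin{equation}\label{eq:main}
\tr f(S_\Phi)\ge xb\,f\Big(\frac ab\Big)+w(b+d)\,f\Big(\frac{a+c}{b+d}\Big)+yd\,f\Big(\frac cd\Big).
\end{equation}
Suppose in addition that $\Phi$ has at most $N+2k$ non-zero entries and that equality holds in \eqref{eq:main} for one strictly convex $f$ of this kind. Then, up to permutations of rows and columns, $\Phi$ is a direct sum of unit norm tight frames of the same sizes as the summands of $\Psi$.
\end{theorem}

\begin{proof}
Let $\Phi$ have $N+E$ non-zero entries. Let $R_1,\ldots,R_r$ be the partition from Theorem~\ref{theo:split}, and put $n_i=|R_i|$. Since $E\le2k+1$ and $r$ is an integer, we have $r\ge n-k=m$. We will prove
\begin{equation}\label{eq:strong}
\tr f(S_\Phi)\ge\tr f(S_\Psi)+(r-m)\,\kappa(f),
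\end{equation}
which implies \eqref{eq:main}.

Let $z<A_\Phi$ and $f_z(t)=1/|t-z|$. Theorem~\ref{theo:split} with $Z=zI$ and $\varepsilon=1$ gives integers $N_i$ with sum $N$ such that $N_i/n_i>z$ for all $i$ and
\[
\tr f_z(S_\Phi)\ge\sum_in_if_z(N_i/n_i).
\]
As $f_z$ is convex on $(z,\infty)$, Lemma~\ref{lem:farey} shows that $\frac ab>z$ and that \eqref{eq:strong} holds for $f_z$. Letting $z$ increase to $A_\Phi$, we get $A_\Phi\le\frac ab$. For $z>B_\Phi$, the same argument with $\varepsilon=-1$ gives \eqref{eq:strong} for $f_z$, and also $B_\Phi\ge\frac cd$.

Next, let $f$ be operator convex on an open interval containing $[A_\Phi,B_\Phi]$. We may assume that the interval is bounded, and we identify it with $(-1,1)$ by an affine change of variable. Inequality \eqref{eq:strong} is linear in $f$ and is an equality for affine $f$. For $0<|\xi|\le1$ and $|t|<1$,
\[
\frac{t^2}{1-\xi t}=\frac1{|\xi|^3}\cdot\frac1{|t-1/\xi|}-\frac{1+\xi t}{\xi^2},
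\]
and $1/\xi$ lies outside $(-1,1)$. So \eqref{eq:strong} holds for each of these functions and, by continuity, also for $\xi=0$. Integrating as in \eqref{eq:kraus} proves \eqref{eq:strong} for $f$.

Finally, let $E\le2k$, let $f$ also be strictly convex, and assume equality in \eqref{eq:main}. As $\kappa(f)>0$, inequality \eqref{eq:strong} forces $r=m$. Since $r\ge n-\frac E2\ge m$, this means $r=n-\frac E2$. By Theorem~\ref{theo:split}, $\Phi$ is then a direct sum of frames with row sets $R_i$. If the $i$-th summand has $N_i'$ vectors, Jensen's inequality and Lemma~\ref{lem:farey} give
\[
\tr f(S_\Phi)\ge\sum_in_if(N_i'/n_i)\ge\tr f(S_\Psi).
\]
Both inequalities must be equalities. The first makes every summand tight, and the second determines their sizes.
\end{proof}

For instance, each row of the table in Example~\ref{exa:table} is optimal for its budget, and remains so if one more non-zero entry is allowed.

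Without a sparsity constraint, tight frames minimize every convex potential. One might therefore expect Theorem~\ref{theo:main} to hold for all convex $f$, but it does not.

\begin{example}\label{exa:star}
Let $n=99$ and $N=3234$, so that $N/n=\frac{98}3$. For $i=1,\ldots,98$, take $32$ copies of $e_i$ and the vector $\sqrt{2/3}\,e_i+\sqrt{1/3}\,e_{99}$. The resulting frame $\Phi$ has $N+98$ non-zero entries. All diagonal entries of $S_\Phi$ equal $\frac{98}3$. The only other non-zero entries lie in the last row and column and equal $\frac{\sqrt2}3$. So the eigenvalues are $\frac{98}3\pm\frac{14}3$, and $\frac{98}3$ with multiplicity $97$.

The frame $\Psi=\mathrm{FT}(99,3234,49)$ also has $N+98$ non-zero entries. Its eigenvalues are $\frac{65}2$, $\frac{98}3$ and $33$, with multiplicities $34$, $48$ and $17$. For the convex function $f(t)=|t-\frac{98}3|$,
\[
\tr f(S_\Phi)=\tfrac{28}3<\tfrac{34}3=\tr f(S_\Psi).
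\]
By the last part of Theorem~\ref{theo:main}, every minimizer of the frame potential within this budget has the spectrum of $\Psi$. Hence no frame within the budget minimizes all convex potentials.
\end{example}

\subsection{Special Cases: Optimally Sparse Frames under Spectral Constraints}

We now return to the viewpoint of \cite{CHKK11} and minimize the number of non-zero entries, with inequalities in place of a prescribed frame operator.

If $n$ does not divide $N$, carry out Step 1) of Farey Tetris and repeat Step 3) until $P=Q$. This produces a finite nested sequence of intervals $[\frac ab,\frac cd]$, the initial one included, which we call the {\em Farey intervals} of $N/n$. If $n$ divides $N$, there are no Farey intervals.

\begin{corollary}\label{cor:bounds}
Let $N\ge2n$ and $0<A\le\frac Nn\le B$. If $[A,B]$ contains a Farey interval of $N/n$, let $[\frac ab,\frac cd]$ be the first one and put $m^*=(c-a)n+(b-d)N$. Otherwise put $m^*=g$. Then the sparsest unit norm frame of $N$ vectors in $\RR^n$ with $A\le A_\Phi$ and $B_\Phi\le B$ has exactly $N+2(n-m^*)$ non-zero entries.
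\end{corollary}

\begin{proof}
In the first case $m^*=P+Q$, and the direct sum of $P$ copies of $T(b,a)$ and $Q$ copies of $T(d,c)$ attains the stated number. In the second case $T(n,N)$ does. In both cases $m^*\ge g$.

Conversely, let an admissible frame have $N+E$ non-zero entries, and put $k=\lfloor E/2\rfloor$. It suffices to show $n-k\le m^*$. This is clear if $n-k\le g$. Otherwise, by Theorem~\ref{theo:main}, the Farey interval at which the construction of $\mathrm{FT}(n,N,k)$ stops lies in $[A,B]$. For that interval $n-k\le P+Q$ by \eqref{eq:PQ}. Moreover $P+Q\le m^*$, because $P+Q$ decreases along the sequence.
\end{proof}

Choosing $A=B=N/n$ recovers the result of \cite{CHKK11} for tight frames. The corollary shows that the same number of entries is needed as soon as $[A,B]$ fails to contain the last Farey interval.

\begin{corollary}\label{cor:floor}
Let $z_1,\ldots,z_n\ge2$ with $\sum_iz_i\le N$, and let $Z=\operatorname{diag}(z_1,\ldots,z_n)$. Let $\mu^*$ be the largest number of parts in a partition $R_1,R_2,\ldots$ of $\{1,\ldots,n\}$ with $\sum_i\lceil\tr Z_{R_i}\rceil\le N$. Then the sparsest unit norm frame of $N$ vectors in $\RR^n$ with $S_\Phi\succeq Z$ has exactly $N+2(n-\mu^*)$ non-zero entries.
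\end{corollary}

\begin{proof}
Let such a frame have $N+E$ non-zero entries. Apply Theorem~\ref{theo:split} with $\varepsilon=1$ and with $Z-\delta I$ in place of $Z$, where $\delta>0$. This gives integers $N_i>\tr Z_{R_i}-\delta n$ with sum $N$. For small $\delta$ it follows that $N_i\ge\lceil\tr Z_{R_i}\rceil$, and so $n-\frac E2\le r\le\mu^*$.

Conversely, take a partition attaining $\mu^*$. Increase the $z_i$ so that their sum over each part is an integer and their total is $N$. Applying Proposition~\ref{prop:ST} to each part gives a frame with $S_\Phi\succeq Z$ and at most $N+2(n-\mu^*)$ non-zero entries.
\end{proof}

If $\sum_iz_i=N$, the constraint forces $S_\Phi=Z$, and $\mu^*$ is the maximal block number of \cite{CHKK11}. So the main theorem of that paper, for diagonal frame operators, is the boundary case of Corollary~\ref{cor:floor}.

\section{Conclusions and Discussion}
\label{sec:conclusions}

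For redundancy at least two, we have determined the trade-off between sparsity and tightness of unit norm frames, with tightness measured by the frame bounds or by any operator convex potential. Non-orthogonal rows can lower the number of entries needed for a particular spectrum, but they never improve this trade-off. The proofs apply without change to frames in $\mathbb C^n$. The following questions remain open here.

\begin{itemize}
\item {\it Redundancy below two.} Theorem~\ref{theo:split} holds for all $N\ge n$, and the assumption $N\ge2n$ is used only to realize the Farey blocks with few entries. Below this threshold Spectral Tetris generally fails \cite{CFHWZ12,CHKWZ13}, and we do not determine the optimal frames there.

\item {\it Other potentials.} Farey Tetris is optimal for operator convex functions, but by Example~\ref{exa:star} not for all convex ones. It would be interesting to find the exact class, and to decide whether it contains $t^3$ and $t^{-2}$.

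\item {\it Prescribed spectrum.} Corollary~\ref{cor:bounds} gives a lower bound for the sparsity of a frame with given eigenvalues, and Spectral Tetris gives an upper bound if these are at least $2$. Example~\ref{exa:rows} shows that the upper bound is not always optimal. We do not know the exact minimum when the eigenvectors are left free.
\end{itemize}

\end{document}
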